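\documentclass[11pt]{article}
\usepackage[a4paper,margin=2.5cm]{geometry}
\usepackage{amsmath,amsthm,amssymb,booktabs}
\usepackage[numbers]{natbib}
\usepackage[linesnumbered,ruled]{algorithm2e}
\usepackage{hyperref}

\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\DeclareMathOperator{\sub}{sub}
\DeclareMathOperator{\sep}{sep}
\newcommand{\one}{\mathbf{1}}
\newcommand{\A}{\mathbf{A}}
\newcommand{\I}{\mathcal{I}}

\title{Achieving Equitability and Envy-Freeness with Subsidy\\ under Normalized Additive Valuations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When $n$ agents have additive values in $[0,1]$ for $m$ indivisible goods, a subsidy of $n-1$ suffices for envy-freeness, and also for equitability. Achieving both at once can cost $(n-1)m$, but in the known examples one agent values every good more than everyone else does. We ask what the two notions cost together when valuations are \emph{normalized}, that is, when all agents assign the same total value to the goods.

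For real values in $[0,1]$, the worst-case subsidy is exactly $(n-2)\lceil m/2\rceil+1$. For integer values in $\{0,\dots,V\}$, it is bounded independently of $m$, and it is $\Theta(V^{n-1})$ for every fixed $n$. As a function of $n$, it is polynomial for binary values but $n^{(1/2+o(1))n}$ for every fixed $V\ge2$. A large subsidy is needed only if some valuation is close to a convex combination of the others; otherwise $n-1$ times the largest value of a good suffices.
\end{abstract}

\section{Introduction}

An allocation is \emph{envy-free} (EF) if no agent prefers another agent's share, and \emph{equitable} (EQ) if all agents obtain the same utility. Indivisible goods may admit neither kind of allocation, and one remedy is to add money from outside, called a \emph{subsidy}. Suppose that valuations are additive and no good is worth more than one. Then a total subsidy of $n-1$ is enough for EF \cite{brustle}, and it is also enough for EQ \cite{wangwei}. If one allocation and one payment vector must achieve both, the worst case rises to $(n-1)m$ \cite{aziz,wangwei}.

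This last bound comes from an agent who values every good slightly more than the others do, and who must therefore receive everything. Equitability compares utilities across agents, so it is customary to exclude such differences of scale by requiring equal totals. Spliddit, for example, gives each user the same number of points to distribute over the goods \cite{spliddit}. With equal totals and divisible goods the conflict disappears, since splitting every good evenly is both EF and EQ.

With indivisible goods some conflict remains. Consider three heirs and ten paintings. Two heirs value each painting at $9$. The third values one painting at $0$ and the others at $10$, so every total is $90$. Either notion alone costs at most $20$. To achieve both, each bundle must go to an heir who values it most (Lemma~\ref{lem:char}). A nonempty bundle for one of the first two heirs must then contain the exceptional painting. So one of them receives no painting, and she must be paid at least $45$. This leads to the following questions.
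\begin{quote}
\textit{If all agents agree on the total value, how much subsidy do EQ and EF require together? Can it be bounded independently of the number of goods? When do the two notions together cost no more than either may cost alone?}
\end{quote}

\subsection{Our Contribution}

\begin{table}[tb]
\centering\small
\begin{tabular}{l|c|c}
\toprule
Values of goods & Lower Bound & Upper Bound\\
\midrule
$[0,1]$, not normalized \cite{aziz,wangwei} & $(n-1)m$ & $(n-1)m$\\
\midrule
$[0,1]$ & $(n-2)\lceil m/2\rceil+1$ (Prop~\ref{prop:real}) & $(n-2)\lceil m/2\rceil+1$ (Thm~\ref{thm:real})\\
$[0,1]$, separation $\ge12n^5$ & -- & $n-1$ (Thm~\ref{thm:sep})\\
$\{0,\dots,V\}$, $n\ge3$ & $(V-1)^{n-1}/(n-1)$ (Prop~\ref{prop:chain}) & $25n^5(2nV)^{n-1}$ (Thm~\ref{thm:main})\\
$\{0,1\}$ & $n-1$ (one good) & $O(n^{5/2})$ (Prop~\ref{prop:binary})\\
$\{0,\dots,V\}$, fixed $V\ge2$ & $n^{(1/2-o(1))n}$ (Thm~\ref{thm:ternary}) & $n^{(1/2+o(1))n}$ (Thm~\ref{thm:ternary})\\
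\bottomrule
\end{tabular}
\caption{Worst-case subsidy for achieving EQ and EF with one payment vector. Valuations are additive, and they are normalized in all rows but the first.}
\label{tab:results}
\end{table}

Table~\ref{tab:results} lists the bounds. For goods with normalized additive valuations and real values in $[0,1]$, we prove the following.
\begin{itemize}
\item The worst-case subsidy, as a supremum over instances, is exactly $(n-2)\lceil m/2\rceil+1$ for all $n\ge2$ and $m\ge1$.
\item A subsidy of $n-1$ suffices if every valuation has $\ell_1$-distance at least $12n^5$ from the convex hull of the others. This threshold does not depend on $m$.
\end{itemize}
The lower bound for real values uses very small differences between valuations. Our main results show how the subsidy depends on the precision with which values are stated. For normalized integer values in $\{0,\dots,V\}$ and any number of goods, we prove the following.
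\begin{itemize}
\item For every fixed $n$, the worst-case subsidy is $\Theta(V^{n-1})$. An allocation meeting the upper bound can be computed in polynomial time. A direct use of the Steinitz lemma gives only $O(V^n)$, and most of the work goes into the correct exponent.
\item The worst-case subsidy is $O(n^{5/2})$ for values in $\{0,1\}$. For values in $\{0,1,2\}$, or in any larger fixed range, it is $n^{(1/2+o(1))n}$.
\end{itemize}
Finally, for integer values without normalization, we show that the minimum subsidy exceeds its divisible counterpart by at most $2n^3(2nV)^n$.

\subsection{Related Work}

Halpern and Shah \cite{halpern} studied the subsidy needed for EF. Brustle et al.\ \cite{brustle} proved the tight bound $n-1$ for additive goods, and Lu, Mackenzie and Suzuki \cite{lu} extended it to mixtures of goods and chores. Ranjan, Sanpui and Nimbhorkar \cite{ranjan} achieve EF for subjective and market values together, using a separate payment for each.

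The closest papers are those of Aziz \cite{aziz} and Wang and Wei \cite{wangwei}. Both characterize the allocations that one payment vector can make EQ and EF, and both obtain the bound $(n-1)m$. Wang and Wei use normalized valuations when they study EQ with welfare guarantees, but not for the combination of EQ and EF. We know of no earlier study of the subsidy for this combination under normalization.

Hosseini, Pathak, Xia and Zhang \cite{hosseini} study the relaxations of EF and EQ up to one item, under normalization and without money. The invariant of their two-agent algorithm implies the case $n=2$ of Theorem~\ref{thm:real}. They also show that the two relaxations can be incompatible for three agents, and for binary values with $113$ agents. In the first of these counterexamples identical agents compete for one good, a pattern that our lower bounds also use.

Several of our tools are borrowed. Bounding zero-sum sets by the Steinitz lemma and the pigeonhole principle is standard in integer programming \cite{ehk,ew}. The superexponential lower bound rests on the ill-conditioned matrices of Alon and V\~u \cite{alonvu}, and the binary bound on multicolour discrepancy \cite{doerr,manurangsi}. Theorem~\ref{thm:sep} follows the principle that sufficiently different valuations permit strict fairness, which then survives rounding. See Barbanel \cite{barbanel} for strict fairness in cake cutting, and Gorantla, Marwaha and Velusamy \cite{gorantla} for EF with many copies of each good.

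\section{Preliminaries}

An instance $\I$ has a set $N=[n]$ of $n\ge2$ agents and a set $M$ of $m\ge1$ goods. Agent $i$ has a value $v_i(e)\ge0$ for each good $e$, and $v_i(S)=\sum_{e\in S}v_i(e)$. For $x\in\mathbb R^M$ we write $v_i(x)=\sum_e v_i(e)x(e)$, and $\one$ is the all-ones vector. An \emph{allocation} $\A=(A_1,\dots,A_n)$ is a partition of $M$ into possibly empty bundles. A \emph{fractional allocation} is a tuple of $n$ nonnegative vectors with sum $\one$. Statements about running time assume rational input.

The instance is \emph{normalized} if there is a number $T$ with $v_i(M)=T$ for all $i$. We do not rescale to $T=1$. As usual for subsidy bounds, money is compared with the value of a single good.

\subsection{Fairness Notions}

An allocation $\A$ with payments $\boldsymbol p\in\mathbb R_{\ge0}^n$ is EQ if $v_i(A_i)+p_i=v_j(A_j)+p_j$ for all $i,j$. It is EF if $v_i(A_i)+p_i\ge v_i(A_j)+p_j$ for all $i,j$. The \emph{subsidy} is $\sum_ip_i$.

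\begin{definition}[Safe Bundles]
A bundle or vector $S$ is \emph{safe} for agent $j$ if $v_j(S)\ge v_i(S)$ for all $i$. It is \emph{unanimous} if all agents value it equally. An allocation, fractional or not, is \emph{safe} if every share is safe for its owner.
\end{definition}

\begin{lemma}[\cite{aziz,wangwei}]\label{lem:char}
Some payment vector makes $\A$ both EQ and EF if and only if $\A$ is safe. The least subsidy that does so is
\[
\sub(\A)=\sum_{i\in N}\Bigl(\max_jv_j(A_j)-v_i(A_i)\Bigr).
\]
\end{lemma}
\begin{proof}
EQ means that $p_j=U-v_j(A_j)$ for some $U\ge\max_jv_j(A_j)$. The EF conditions then read $U\ge v_i(A_j)+U-v_j(A_j)$.
\end{proof}

Let $\sub(\I)$ be the minimum of $\sub(\A)$ over safe allocations. The \emph{spread} of $\A$ is $\max_jv_j(A_j)-\min_jv_j(A_j)$, and $\sub(\A)$ is at most $n-1$ times the spread. We use two simple facts repeatedly.
\begin{itemize}
\item[(F1)] Giving an additional good to an agent who values it most keeps her bundle safe.
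\item[(F2)] If $n$ numbers differ pairwise by at most $w$, they still do after an amount in $[0,w]$ is added to a smallest one. This is the greedy step behind the bound for EQ in \cite{wangwei}.
\end{itemize}

\subsection{Ordering and Rounding}

\begin{lemma}[Steinitz Lemma \cite{grinberg}]\label{lem:steinitz}
A finite family of vectors in $[-V,V]^d$ with sum zero can be ordered, in polynomial time, so that every prefix sum lies in $[-dV,dV]^d$.
\end{lemma}

\begin{corollary}[see \cite{ehk}]\label{cor:blocks}
If the vectors are integral, the family can be partitioned in polynomial time into zero-sum subfamilies with at most $(2dV+1)^d$ members each.
\end{corollary}
\begin{proof}
If a zero-sum family has $r>(2dV+1)^d$ members, then two of its prefixes of lengths $0,\dots,r-1$ in the above order have the same sum. Split off the interval between them and recurse on both parts.
\end{proof}

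\begin{lemma}[Standard Rounding]\label{lem:round}
Let $x_1,\dots,x_s\in\mathbb R^M_{\ge0}$ have sum $\one$, and let $f_1,\dots,f_r$ be linear functions. One can compute in polynomial time $y_1,\dots,y_s\in\mathbb R^M_{\ge0}$ with sum $\one$ such that $f_a(y_t)=f_a(x_t)$ for all $a,t$, and at most $r(s-1)$ goods are \emph{split}, that is, positive in more than one $y_t$.
\end{lemma}
\begin{proof}
The conditions for $t=s$ follow from the others. The feasible tuples thus form a nonempty polytope given by nonnegativity and $m+r(s-1)$ equations. A vertex has at most $m+r(s-1)$ positive coordinates. Each good accounts for at least one of them, and each split good for at least two.
\end{proof}

\section{Bounding Subsidy for Real Values}

\subsection{When the Valuations Are Arbitrary}

We begin with a lower bound, which shows that normalization does not remove the dependence on $m$ when $n\ge3$.

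\begin{proposition}\label{prop:real}
For all $n\ge2$, $m\ge1$ and $\eta>0$, some normalized instance with values in $[0,1]$ has $\sub(\I)\ge(n-2)\lceil m/2\rceil+1-\eta$.
\end{proposition}
\begin{proof}
Adding a worthless good does not change $\sub(\I)$, so we may assume $m=2h-1$. Let $0<\epsilon<1/m$. Agent $1$ values one good $e^*$ at $1-m\epsilon$ and all others at $1$. The other agents value every good at $1-\epsilon$. All totals equal $m(1-\epsilon)$.

A nonempty bundle without $e^*$ is safe only for agent $1$, so a safe allocation $\A$ has at most two nonempty bundles. One of them has at least $h$ goods. Its owner values it at least as much as agent $2$ does, hence at $h(1-\epsilon)$ or more. The utilities sum to at most $m$, so
\[
\sub(\A)\ge nh(1-\epsilon)-(2h-1)=(n-2)h+1-nh\epsilon.
\]
Take $\epsilon$ small enough.
\end{proof}

The matching upper bound comes from the observation that, under normalization, every partition into two bundles can be assigned safely.

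\begin{theorem}\label{thm:real}
For every normalized instance with values in $[0,1]$, a safe allocation with subsidy at most $(n-2)\lceil m/2\rceil+1$ can be computed in polynomial time.
\end{theorem}
\begin{proof}
Let $h=\lceil m/2\rceil$. Add a worthless good if $m$ is odd, and name the goods $a_1,\dots,a_h,b_1,\dots,b_h$. For $0\le t\le h$ put
\[
S_t=\{b_1,\dots,b_t,a_{t+1},\dots,a_h\},\qquad
D_t=\max_iv_i(S_t)-\max_iv_i(M\setminus S_t).
\]
Exchanging one good for another changes any agent's value for a bundle by at most $1$, so $|D_{t+1}-D_t|\le2$. Since $D_h=-D_0$, some $t$ has $|D_t|\le1$.

Choose distinct agents $j\in\arg\max_iv_i(S_t)$ and $k\in\arg\min_iv_i(S_t)$. Give $S_t$ to $j$ and $M\setminus S_t$ to $k$. Both bundles are safe, because $v_i(M\setminus S_t)=T-v_i(S_t)$. The two utilities are at most $h$ and differ by $|D_t|$. So these two agents are paid at most $1$ in total, and each of the other $n-2$ agents is paid at most $h$.
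\end{proof}

\subsection{When the Valuations Are Separated}

In Proposition~\ref{prop:real} the valuations are nearly identical. We now show that every expensive instance has an agent who resembles a mixture of the others.

\begin{definition}[Separation]
Let $\Delta(X)$ be the set of probability distributions on $X$. The \emph{separation} of $\I$ is
\[
\sep(\I)=\min_{j\in N}\ \min_{\lambda\in\Delta(N\setminus\{j\})}\ \sum_{e\in M}\Bigl|v_j(e)-\sum_{i\ne j}\lambda_iv_i(e)\Bigr|.
\]
\end{definition}

\begin{theorem}\label{thm:sep}
Let $\I$ be a normalized instance with real values in $[0,V]$, where $V>0$, and with $\sep(\I)\ge12n^5V$. A safe allocation with spread at most $V$, and hence subsidy at most $(n-1)V$, can be computed in polynomial time.
\end{theorem}
\begin{proof}
Put $D=12n^5V$ and $H=2n^2V$. Positive separation implies $T>0$.

\textbf{Step 1: an equitable fractional allocation with slack.}
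By the minimax theorem, for each agent $r$ there is $z_r\in[-1,1]^M$ with $v_r(z_r)-v_i(z_r)\ge D$ for all $i\ne r$. It can be found by linear programming. Let $\pi(r)$ be an agent for whom $-z_r$ is safe; then $\pi(r)\ne r$. Define
\[
y_j=z_j-\sum_{r:\,\pi(r)=j}z_r.
\]
We have $\sum_jy_j=0$, $\|y_j\|_\infty\le n$, and $v_j(y_j)-v_i(y_j)\ge D$ for $i\ne j$. Let $c_j=v_j(y_j)/T\in[-n,n]$, let $\bar c$ be the mean of the $c_j$, and put
\[
x_j=\frac1n\one+\frac{y_j+(\bar c-c_j)\one}{3n^2}.
\]
These vectors are nonnegative and sum to $\one$. All agents value $\one$ at $T$, and $D/(3n^2)=2nH$. So with $\tau=T/n+\bar cT/(3n^2)$,
\begin{equation}\label{eq:slack}
v_j(x_j)=\tau,\qquad v_i(x_j)\le\tau-2nH\quad(i\ne j).
\end{equation}
In particular $\tau\ge2nH$ and $T=\sum_jv_1(x_j)\le n\tau$.

\textbf{Step 2: cores and reserves.}
Let $\theta=H/\tau\in(0,1)$. Apply Lemma~\ref{lem:round} to the $2n$ vectors $(1-\theta)x_j$ and $\theta x_j$, with the functions $v_1,\dots,v_n$. At most $2n^2$ goods are split, and together they are worth at most $H$ to any agent. Let $C_j$ and $R_j$ be the sets of goods lying wholly in the vectors that replace $(1-\theta)x_j$ and $\theta x_j$, respectively. By \eqref{eq:slack},
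\[
v_j(C_j)\le\tau-H\le v_j(C_j\cup R_j),\qquad v_i(C_j)\le\tau-2nH\quad(i\ne j).
\]
The goods outside $\bigcup_jC_j$ are together worth at most $\theta T+H\le(n+1)H$ to any agent.

\textbf{Step 3: completion.}
Give $C_j$ to agent $j$, and add goods of $R_j$ while her utility is below $\tau-H$. All utilities now lie in $[\tau-H,\tau-H+V]$. Give each remaining good in turn to an agent of least current utility. By (F2), the resulting allocation $\A$ has spread at most $V$. It is safe because, for $i\ne j$,
\[
v_i(A_j)\le\tau-2nH+(n+1)H\le\tau-H\le v_j(A_j).\qedhere
\]
\end{proof}

\section{Bounding Subsidy for Integer Values}

For an integer $V\ge1$, let $\sigma(n,V)$ be the supremum of $\sub(\I)$ over normalized instances with $n$ agents, values in $\{0,\dots,V\}$, and any number of goods. Equivalently, $\sigma(n,V)/V$ is the worst-case subsidy for values in $[0,1]$ that are multiples of $1/V$. Theorem~\ref{thm:real} and the instance with one good give $\sigma(2,V)=V$, so in this section $n\ge3$.

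Both of our lower bounds come from a shortage of indispensable goods.

\begin{lemma}\label{lem:bottleneck}
Suppose that a normalized instance has a set $Z$ of $r$ goods and a set $P$ of $r+1$ agents such that no nonempty subset of $M\setminus Z$ is safe for any agent in $P$. Then $\sub(\I)\ge T/(n-1)$.
\end{lemma}
\begin{proof}
In a safe allocation, some agent in $P$ receives no good of $Z$ and therefore receives nothing. Safety also gives $\sum_jv_j(A_j)\ge\sum_jv_1(A_j)=T$. So one of the other $n-1$ agents has utility at least $T/(n-1)$, and the agent with no goods must be paid at least this much.
\end{proof}

\subsection{When the Number of Agents Is Fixed}

The example from the introduction extends to a chain, in which each further agent multiplies the number of goods by about $V$.

\begin{proposition}\label{prop:chain}
For $n\ge3$ and $V\ge2$, we have $\sigma(n,V)\ge(V-1)^{n-1}/(n-1)$.
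\end{proposition}
\begin{proof}
Let $q=V-1$. For $t=0,\dots,n-2$, take $q^t$ goods of type $t$. Agents $n-1$ and $n$ value every good at $q$. Agent $t\in[n-2]$ values goods of type $t-1$ at $0$, goods of type $t$ at $q+1$, and all others at $q$. If a bundle $S$ contains $x_s$ goods of each type $s$, then
\[
v_t(S)-v_n(S)=x_t-qx_{t-1}\qquad(t\in[n-2]).
\]
Hence the instance is normalized, with $T=qm\ge q^{n-1}$. A bundle that is safe for agent $n-1$ or $n$ satisfies $x_t\le qx_{t-1}$ for all $t$, so it is empty unless it contains the single good of type $0$. Apply Lemma~\ref{lem:bottleneck} with $r=1$.
\end{proof}

For an upper bound, one could apply Corollary~\ref{cor:blocks} to the $n-1$ differences $v_i-v_n$. This cuts $M$ into unanimous blocks of $O(V^{n-1})$ goods, which gives subsidy $O(V^n)$ for fixed $n$. To save a factor of $V$, we ignore one agent when forming the blocks. This leaves some bundles unsafe, and we repair them by removing few goods.

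\begin{theorem}\label{thm:main}
For every normalized instance with $n\ge3$ agents and values in $\{0,\dots,V\}$, a safe allocation with subsidy at most $25n^5(2nV)^{n-1}$ can be computed in time polynomial in $n$, $m$ and $\log V$. Consequently $\sigma(n,V)=\Theta(V^{n-1})$ for every fixed $n\ge2$.
\end{theorem}

We first set up the algorithm and prove the lemma on which it depends. Put
\[
K=12n^5,\qquad L=100n^5V(2nV)^{n-3}.
\]
If $\sep(\I)\ge KV$, Theorem~\ref{thm:sep} applies. Otherwise, linear programming finds an agent $j$ and $\lambda\in\Delta(N\setminus\{j\})$ such that
\begin{equation}\label{eq:g}
g=v_j-\sum_{i\ne j}\lambda_iv_i\qquad\text{satisfies}\qquad\sum_{e\in M}|g(e)|\le KV.
\end{equation}
Let $k\ne j$ maximize $\lambda_k$. Then
\begin{equation}\label{eq:half}
\lambda_\ell\le\tfrac12\qquad\text{for all }\ell\notin\{j,k\}.
\end{equation}

Call a bundle $S$ \emph{neutral} if all agents other than $j$ value it equally. In that case $v_j(S)=v_k(S)+g(S)$. So a neutral bundle is safe for $j$ if $g(S)\ge0$, and safe for $k$ if $g(S)\le0$. Neutral bundles are exactly the zero-sum sets of the vectors
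\[
u(e)=\bigl(v_i(e)-v_k(e)\bigr)_{i\notin\{j,k\}}\in\{-V,\dots,V\}^{n-2}.
\]

\begin{lemma}[Trimming]\label{lem:trim}
Let $B$ be neutral and let $\ell\notin\{j,k\}$. In polynomial time one can delete at most $L$ goods from $B$ so that the rest is safe for $\ell$.
\end{lemma}
\begin{proof}
It is enough to find either a valid set of goods to delete or a nonempty unanimous set $J\subseteq B$. In the second case we recurse on the neutral set $B\setminus J$ and then add $J$ back, which preserves safety.

If $|B|\le L$, delete all of $B$. Otherwise order $B$ by applying Lemma~\ref{lem:steinitz} to the vectors $u(e)$. Every prefix $P$ then satisfies
\begin{equation}\label{eq:prefix}
|v_i(P)-v_k(P)|\le(n-2)V\qquad(i\ne j).
\end{equation}
Let $W$ consist of the first $L$ goods. By \eqref{eq:prefix}, $|v_i(W)-v_\ell(W)|\le2nV$ for $i\ne j$. Using \eqref{eq:g} for agent $j$, we get
\begin{equation}\label{eq:window}
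|v_i(W)-v_\ell(W)|\le(K+2n)V\qquad(i\in N).
\end{equation}
By the minimax theorem,
\begin{equation}\label{eq:game}
\max_{x\in[0,1]^W}\ \min_{i\ne\ell}\bigl(v_i(x)-v_\ell(x)\bigr)
=\min_{\mu\in\Delta(N\setminus\{\ell\})}\ \sum_{e\in W}\max\Bigl\{0,\ \sum_{i\ne\ell}\mu_iv_i(e)-v_\ell(e)\Bigr\}.
\end{equation}

\textbf{Case 1: the value of \eqref{eq:game} is at least $(K+n)V$.}
Take an optimal $x$. Apply Lemma~\ref{lem:round} on $W$ to $x$ and $\one-x$, with the $n-1$ functions $v_i-v_\ell$. Let $S$ be the set of goods lying wholly in the vector that replaces $x$. At most $n-1$ goods are split, so $v_i(S)-v_\ell(S)\ge KV$ for all $i\ne\ell$. Since $B$ is neutral, \eqref{eq:g} gives $v_i(B)-v_\ell(B)\le KV$ for all $i$. Hence $B\setminus S$ is safe for $\ell$, and $|S|\le L$.

\textbf{Case 2: the value of \eqref{eq:game} is less than $(K+n)V$.}
Take an optimal $\mu$ and let $f=\sum_{i\ne\ell}\mu_iv_i-v_\ell$. By \eqref{eq:window},
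\[
\sum_{e\in W}|f(e)|=2\sum_{e\in W}\max\{0,f(e)\}-f(W)\le(3K+4n)V.
\]
Define $\phi(S)=\sum_{e\in S}(|g(e)|+|f(e)|)$, so that $\phi(W)\le4(K+n)V$. Label each prefix $P$ of $W$ with
\[
\lfloor2\phi(P)\rfloor\qquad\text{and}\qquad\bigl(v_i(P)-v_k(P)\bigr)_{i\notin\{j,k,\ell\}}.
\]
By \eqref{eq:prefix}, the number of possible labels is at most
\[
\bigl(8(K+n)V+1\bigr)(2nV)^{n-3}\le L.
\]
There are $L+1$ prefixes, counting the empty one, so two have the same label. Let $J\ne\emptyset$ be their difference. Then $|g(J)|+|f(J)|\le\phi(J)<\frac12$, and all agents other than $j$ and $\ell$ value $J$ at $v_k(J)$.

Consider the integers $a=v_j(J)-v_k(J)$ and $b=v_\ell(J)-v_k(J)$. We have
\[
g(J)=a-\lambda_\ell b,\qquad f(J)=\mu_ja-b.
\]
By \eqref{eq:half}, $|a|\le|g(J)|+|b|/2$. Also $|b|\le|f(J)|+|a|$. Together these give $|a|\le2|g(J)|+|f(J)|<1$, so $a=0$. Then $|b|=|f(J)|<1$, so $b=0$. Thus $J$ is unanimous.

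There are at most $m$ recursive calls, and each takes polynomial time because $|W|\le m$.
\end{proof}

\begin{algorithm}[tb]
\caption{Pack-and-Trim Algorithm}\label{alg:main}
\KwIn{A normalized instance with $n\ge3$ and values in $\{0,\dots,V\}$}
\KwOut{A safe allocation}
\lIf{$\sep(\I)\ge KV$}{\Return the allocation of Theorem~\ref{thm:sep}}
Find $j$, $k$ and $g$ satisfying \eqref{eq:g} and \eqref{eq:half}\;
Partition $M$ into neutral blocks of at most $L$ goods each\;
Starting from $n$ empty piles, add each block in turn to a pile of least $v_k$-value\;
Give $j$ a pile maximizing $g$, give $k$ a different pile minimizing $g$, and give every other agent one of the remaining piles\;
Trim the pile of each agent $\ell\notin\{j,k\}$ by Lemma~\ref{lem:trim}\;
Give each deleted good to an agent who values it most\;
\Return the resulting allocation\;
\end{algorithm}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
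Run Algorithm~\ref{alg:main}. By Theorem~\ref{thm:sep} we may assume $\sep(\I)<KV$. The set $M$ is neutral, so Corollary~\ref{cor:blocks} provides neutral blocks with at most $(2nV)^{n-2}\le L$ goods each. All piles are neutral. By (F2), their $v_k$-values lie in an interval $[c,c+LV]$.

The $g$-values of the piles sum to $g(M)=0$. So the pile of $j$ has $g\ge0$ and the pile of $k$ has $g\le0$, and both are safe. The other piles are safe after trimming. By (F1), the final allocation is safe.

Before trimming, all utilities lie in $[c,c+LV+KV]$. Each agent then loses at most $L$ goods and gains at most $(n-2)L$ goods. Since $K\le L$, the final utilities lie in $[c-LV,c+nLV]$. The subsidy is therefore at most
\[
(n-1)(n+1)LV\le n^2LV=25n^5(2nV)^{n-1}.
\]
Every step takes polynomial time. The last assertion of the theorem follows from Proposition~\ref{prop:chain} and $\sigma(2,V)=V$.
\end{proof}

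\subsection{When the Range of Values Is Fixed}

We now fix $V$ and let $n$ grow. With binary values, an unsafe bundle can be repaired by removing goods that its owner does not want, and the subsidy stays polynomial.

\begin{proposition}\label{prop:binary}
$\sigma(n,1)=O(n^{5/2})$.
\end{proposition}
\begin{proof}
We use the multicolour discrepancy bound of Doerr and Srivastav \cite{doerr}, in the form stated in \cite{manurangsi}. There is an absolute constant $C$ such that, for any $n$ subsets $X_1,\dots,X_n$ of a finite set and any $s$, the set has a partition $B_1,\dots,B_s$ with $\bigl||X_i\cap B_t|-|X_i|/s\bigr|\le C\sqrt n$ for all $i,t$. Taking $s=n$ and $D=C\sqrt n$, we obtain an allocation with $|v_i(B_\ell)-T/n|\le D$ for all $i,\ell$.

While $v_i(B_\ell)>v_\ell(B_\ell)$ for some $i$ and $\ell$, remove from $B_\ell$ a good worth $1$ to $i$ and $0$ to $\ell$, and set it aside for $i$. During this process $v_\ell(B_\ell)$ is unchanged and no $v_i(B_\ell)$ increases. So each pair $(i,\ell)$ causes at most $2D$ removals. At the end, give each agent the goods set aside for her. The allocation is safe by (F1). Its utilities lie in $[T/n-D,\ T/n+D+2(n-1)D]$, so the subsidy is at most $2n(n-1)D$.
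\end{proof}

A third possible value changes the answer from polynomial to superexponential.

\begin{theorem}\label{thm:ternary}
For every fixed $V\ge2$, we have $\sigma(n,V)=n^{(1/2+o(1))n}$ as $n\to\infty$.
\end{theorem}
\begin{proof}
\textbf{Lower bound.}
It suffices to treat $V=2$. Alon and V\~u \cite{alonvu} proved that the largest absolute value $\chi(d)$ of an entry in the inverse of an invertible $d\times d$ matrix with entries in $\{0,1\}$ is $d^{(1/2+o(1))d}$. For large $n$ put
\[
r=\bigl\lceil\sqrt{n\ln n}\,\bigr\rceil+1,\qquad d=n-r-1=(1-o(1))n.
\]
Let $Q$ attain $\chi(d)$, and let $y$ be a column of $Q^{-1}$ with $\|y\|_\infty=\chi(d)$. Negate each negative coordinate of $y$ together with the corresponding column of $Q$. Next consider the row vector $w=\one^{\mathsf T}Q^{-1}$ for the new $Q$. Negate each negative coordinate of $w$ together with the corresponding row of $Q$. Now $Q$ has entries in $\{-1,0,1\}$, and
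\[
y\ge0,\qquad\|Qy\|_\infty=1,\qquad w\ge0,\qquad wQ=\one^{\mathsf T}.
\]

Round each coordinate of $y$ independently to its floor or ceiling, preserving its expectation, and call the result $x$. By Hoeffding's inequality, a given coordinate of $Q(x-y)$ exceeds $\sqrt{n\ln n}$ in absolute value with probability at most $2\exp(-2n\ln n/d)\le2/n^2$. By a union bound, there is $x\in\mathbb Z_{\ge0}^d$ with $\|Qx\|_\infty\le r$ and $\|x\|_1\ge\chi(d)-1$. Write
\[
-Qx=b^1+\dots+b^r\qquad\text{with }b^s\in\{-1,0,1\}^d.
\]

The instance has $x_t$ ordinary goods of type $t$ for each $t\in[d]$, and $r$ special goods. Agent $i\in[d]$ values an ordinary good of type $t$ at $1+Q_{it}$, and the $s$th special good at $1+b^s_i$. The remaining $r+1$ agents value every good at $1$. All values lie in $\{0,1,2\}$, and all totals equal $m=\|x\|_1+r\ge\chi(d)$.

Let $S$ be a nonempty set of ordinary goods, with type counts $z\in\mathbb Z^d_{\ge0}$. Then
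\[
\sum_{i\in[d]}w_i\bigl(v_i(S)-|S|\bigr)=wQz=|S|>0.
\]
So some $i\in[d]$ has $v_i(S)>|S|$, and $S$ is safe for none of the last $r+1$ agents. Lemma~\ref{lem:bottleneck} gives $\sub(\I)\ge\chi(d)/(n-1)=n^{(1/2+o(1))n}$.

\textbf{Upper bound.}
Partition $M$ into inclusion-minimal nonempty unanimous sets, and let $U$ be one of them. We bound $|U|$ by the usual determinant argument. Let $G$ be the matrix whose columns are the distinct vectors $(v_i(e)-v_n(e))_{i<n}$ with $e\in U$. It has $p\le(V+1)^n$ columns. Their multiplicities form a vector $x$ in the cone $\{y\in\mathbb R^p_{\ge0}:Gy=0\}$.

By Cramer's rule and Hadamard's inequality, every extreme ray of this cone has an integral generator with at most $n$ nonzero entries, each at most $(\sqrt nV)^n$. By Carath\'eodory's theorem, $x=\sum_s\alpha_sy^s$ for at most $p$ such generators, with $\alpha_s\ge0$. If some $\alpha_s>1$, then $y^s$ describes a proper nonempty unanimous subset of $U$, contrary to minimality. Hence $|U|=\|x\|_1\le n(V+1)^n(\sqrt nV)^n$.

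Give the sets of the partition in turn to an agent of least current utility. All bundles are unanimous and therefore safe. By (F2), the subsidy is at most $n^2V(V+1)^n(\sqrt nV)^n$, which is $n^{(1/2+o(1))n}$ for fixed $V$.
\end{proof}

The lower-bound instances have superexponentially many goods. By Theorem~\ref{thm:real}, this is unavoidable.

\section{Bounded Subsidy Relative to Divisible Goods}

The allocations above were chosen only to keep the subsidy small. With the weaker error $O(V^n)$ for fixed $n$, one can follow any safe fractional allocation, and normalization is no longer needed. The proof applies the proximity argument of Eisenbrand and Weismantel \cite{ew} to each bundle separately.

\begin{proposition}\label{prop:frac}
Consider an instance with values in $\{0,\dots,V\}$, normalized or not. Given a safe fractional allocation $(x_1,\dots,x_n)$, one can compute in polynomial time a safe allocation $\A$ with $|v_\ell(A_\ell)-v_\ell(x_\ell)|\le n^2(2nV)^n$ for every agent $\ell$.
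\end{proposition}
\begin{proof}
By Lemma~\ref{lem:round} we may assume that at most $n^2$ goods are split. Let $B_\ell$ be the set of goods wholly assigned to $\ell$, and consider the vectors $(v_\ell(e)-v_i(e))_{i\ne\ell}$ for $e\in B_\ell$. Every coordinate of their sum is at least $-n^2V$. Add $n^2$ marked copies of $(V,\dots,V)$, which makes the sum nonnegative. Then add at most $m+n^2$ vectors from $\{-V,\dots,0\}^{n-1}$ to make it zero.

By Corollary~\ref{cor:blocks}, this family splits into zero-sum subfamilies with at most $(2nV)^{n-1}$ members each. Delete from $B_\ell$ the goods in subfamilies that contain a marked vector. The vectors of the remaining goods have a nonnegative sum, so these goods form a safe bundle for $\ell$.

Do this for every agent, and assign all split or deleted goods by (F1). There are at most $n^2+n^3(2nV)^{n-1}\le2n^3(2nV)^{n-1}$ such goods. Each changes any agent's utility by at most $V$.
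\end{proof}

The least subsidy of a safe fractional allocation is the value of a linear program, and it is at most $\sub(\I)$. So for values in $\{0,\dots,V\}$, Proposition~\ref{prop:frac} computes in polynomial time a safe allocation whose subsidy exceeds this value, and hence $\sub(\I)$, by at most $2n^3(2nV)^n$.

The proposition also gives an efficiency guarantee for normalized instances. Apply it to a fractional allocation that maximizes $\sum_iv_i(x_i)$ subject to EF and EQ without payments. Such an allocation is safe, since $v_i(x_j)\le v_i(x_i)=v_j(x_j)$. The resulting integral allocation loses at most $n^3(2nV)^n$ of that welfare and needs subsidy at most $2n^3(2nV)^n$.

\section{Conclusion and Future Work}

For goods with normalized additive valuations, the cost of achieving EQ and EF together depends on how finely values are stated. With real values and at least three agents, it grows linearly in $m$. With integer values up to $V$ it is bounded independently of $m$, and we determined the exponent of $V$ for fixed $n$ and the leading term of the exponent of $n$ for fixed $V\ge2$.

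Three questions remain open. For binary values, our bounds leave a gap between $n-1$ and $O(n^{5/2})$. We have not optimized the threshold $12n^5$ in Theorem~\ref{thm:sep}, and we do not know the least separation that guarantees subsidy $n-1$. Finally, we do not know whether the error in Proposition~\ref{prop:frac} can be reduced to $O(V^{n-1})$ for fixed $n$, which would be optimal by Proposition~\ref{prop:chain}.

\begin{thebibliography}{16}

\bibitem{alonvu}
Noga Alon and Van H. V\~u.
Anti-Hadamard matrices, coin weighing, threshold gates, and indecomposable hypergraphs.
\emph{Journal of Combinatorial Theory, Series A}, 79(1):133--160, 1997.

\bibitem{aziz}
Haris Aziz.
Achieving envy-freeness and equitability with monetary transfers.
In \emph{Proceedings of the 35th AAAI Conference on Artificial Intelligence}, pages 5102--5109, 2021.

\bibitem{barbanel}
Julius B. Barbanel.
Super envy-free cake division and independence of measures.
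\emph{Journal of Mathematical Analysis and Applications}, 197(1):54--60, 1996.

\bibitem{brustle}
Johannes Brustle, Jack Dippel, Vishnu V. Narayan, Mashbat Suzuki, and Adrian Vetta.
One dollar each eliminates envy.
In \emph{Proceedings of the 21st ACM Conference on Economics and Computation}, pages 23--39, 2020.

\bibitem{doerr}
Benjamin Doerr and Anand Srivastav.
Multicolour discrepancies.
\emph{Combinatorics, Probability and Computing}, 12(4):365--399, 2003.

\bibitem{ehk}
Friedrich Eisenbrand, Christoph Hunkenschr\"oder, and Kim-Manuel Klein.
Faster algorithms for integer programs with block structure.
In \emph{Proceedings of the 45th International Colloquium on Automata, Languages, and Programming}, 2018.

\bibitem{ew}
Friedrich Eisenbrand and Robert Weismantel.
Proximity results and faster algorithms for integer programming using the Steinitz lemma.
\emph{ACM Transactions on Algorithms}, 16(1), Article 5, 2020.

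\bibitem{spliddit}
Jonathan Goldman and Ariel D. Procaccia.
Spliddit: Unleashing fair division algorithms.
\emph{ACM SIGecom Exchanges}, 13(2):41--46, 2015.

\bibitem{gorantla}
Pranay Gorantla, Kunal Marwaha, and Santhoshini Velusamy.
Fair allocation of a multiset of indivisible items.
In \emph{Proceedings of the ACM-SIAM Symposium on Discrete Algorithms}, 2023. arXiv:2202.05186.

\bibitem{grinberg}
V. S. Grinberg and S. V. Sevast'yanov.
Value of the Steinitz constant.
\emph{Functional Analysis and Its Applications}, 14(2):125--126, 1980.

\bibitem{halpern}
Daniel Halpern and Nisarg Shah.
Fair division with subsidy.
In \emph{Proceedings of the 12th International Symposium on Algorithmic Game Theory}, pages 374--389, 2019.

\bibitem{hosseini}
Hadi Hosseini, Shraddha Pathak, Lirong Xia, and Chengkai Zhang.
Simultaneous envy and equitability guarantees.
arXiv:2608.26410, 2026.

\bibitem{lu}
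Xinhang Lu, Simon Mackenzie, and Mashbat Suzuki.
Optimal subsidy bounds for goods and chores: One dollar each suffices.
arXiv:2607.10089, 2026.

\bibitem{manurangsi}
Pasin Manurangsi and Warut Suksompong.
Almost envy-freeness for groups: Improved bounds via discrepancy theory.
\emph{Theoretical Computer Science}, 930:179--195, 2022.

\bibitem{ranjan}
Keshav Ranjan, Mohammad Azharuddin Sanpui, and Prajakta Nimbhorkar.
Subsidized fair division with market values.
arXiv:2612.47109.

\bibitem{wangwei}
Yuanyuan Wang and Tianze Wei.
Achieving equitability with subsidy.
arXiv:2505.23251, 2025.

\end{thebibliography}

\end{document}
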